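\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ph}{\mathcal{P}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\allseries}{\K\langle\langle X\rangle\rangle}
\newcommand{\allseriesLC}{\K_{LC}\langle\langle X\rangle\rangle}
\newcommand{\shuffle}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\modcomp}{\mathbin{\tilde{\circ}}}

\begin{document}

\title[Division of locally convergent Chen-Fliess series]{A Nullstellensatz and a Brian\c{c}on-Skoda Theorem for Locally Convergent Chen-Fliess Series}
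\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sums and products of systems given by Chen-Fliess series are described by the shuffle algebra of locally convergent generating series. This paper treats the inverse problem of writing a series $d$ as a combination of given series $c_1,\ldots,c_p$ with locally convergent shuffle multipliers. Two criteria are proved in terms of the outputs for small complex inputs and complex time. Some power of $d$ is such a combination if and only if the output of $d$ vanishes whenever those of the $c_i$ do. The series $d$ itself is one if its output is bounded by a constant times the $p$-th power of the largest output of the $c_i$. This exponent is optimal, and the multipliers can be chosen linear and continuous in $d$ for the Silva topology. It is then shown that the algebra is a unique factorization domain and that formal factorizations converge up to units. Formal solvability implies convergent solvability if $p\leq 2$, and for every $p$ once $d$ is replaced by its $p$-th shuffle power. For $p=3$ there are formally solvable equations all of whose solutions exceed a prescribed growth rate. They yield non closed orbits of the output feedback Lie group with four inputs.
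\end{abstract}

\maketitle

\noindent\textbf{MSC2020}: 93C10 (primary), 32B05, 32A27, 13B22, 13F15, 46A13, 46G20

\smallskip
\noindent\textbf{Keywords}: nonlinear control systems, Chen-Fliess series, shuffle algebra, Silva space, Nullstellensatz, Brian\c{c}on-Skoda theorem, unique factorization

\tableofcontents

\section{Introduction}

When nonlinear input-output systems are represented by Chen-Fliess series, interconnecting them amounts to computing with their generating series. For instance, $F_c+F_d=F_{c+d}$ and $F_cF_d=F_{c\shuffle d}$, where $\shuffle$ is the shuffle product \cite{Fli81}. These formulas describe actual operators when the series are \emph{locally convergent}, that is, when their coefficients obey a factorial growth bound. Gray, Palmstr{\o}m and Schmeding \cite{GPS} proved that the basic interconnection products are continuous, and even analytic, for the Silva topology of \cite{DGS}. Convergent estimates of the subsystems therefore give convergent estimates of the whole. They also showed that the locally convergent series form a continuous inverse algebra under the shuffle product, and that the output feedback group is a Lie group.

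A design problem runs in the other direction: the interconnected system is prescribed, and some subsystems have to be found. The basic case is the equation
\begin{equation}\label{eq:main}
c_1\shuffle e_1+\cdots+c_p\shuffle e_p=d
\end{equation}
for unknown series $e_1,\ldots,e_p$. It arises, for example, when feedback has to produce a given drift through $p$ actuators with signal dependent gains. If one of the outputs $F_{c_i}$ has a nonzero initial value, then the shuffle inverse \cite{GDT14,GPS} solves the equation. If they all start at zero, no inverse is available, and three questions arise. Can solvability be recognized from the input-output behavior? Does a formal solution guarantee a locally convergent one? Is a limit of attainable right-hand sides again attainable? For analytic functions of finitely many variables, such questions are answered by R\"uckert's Nullstellensatz, the Brian\c{c}on-Skoda theorem \cite{BS74} and Artin's approximation theorem \cite{Art68}.

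The goal of this paper is to answer them for Chen-Fliess series. Let $c_1,\ldots,c_p$ and $d$ be locally convergent. No realizability or relative degree is assumed. The two criteria use small \emph{complex} inputs, with time treated as one more input channel. The first is a Nullstellensatz (Theorem~\ref{th:NSS}): equation \eqref{eq:main} has a locally convergent solution for some shuffle power of $d$ if and only if $F_d$ vanishes on the common zeros of the $F_{c_i}$. The second, which is the main result, is a division theorem of Brian\c{c}on-Skoda type (Theorem~\ref{th:BS}): if
\[
|F_d|\leq C\max_i|F_{c_i}|^p ,
\]
then \eqref{eq:main} itself has a locally convergent solution, and this solution is given by a continuous linear operator applied to $d$. The exponent $p$ cannot be lowered, and both criteria are false if only real inputs are tested.

Several consequences follow. The locally convergent shuffle algebra is a unique factorization domain, and each formal factorization of one of its nonzero elements converges after the factors are adjusted by a unit (Theorem~\ref{th:UFD}). For ordinary real inputs, an irreducible system whose output takes both signs for arbitrarily small inputs and times is determined among irreducible systems, up to a unit, by the zeros of its output (Theorem~\ref{th:crossing}). If \eqref{eq:main} is formally solvable, then it has a locally convergent solution once $d$ is replaced by $d^{\shuffle p}$, and no replacement is needed when $p\leq 2$ (Theorem~\ref{th:closed}). For $p=3$, however, $d$ can be a Silva limit of attainable series while every formal solution exceeds a growth rate chosen in advance (Theorem~\ref{th:example}). Thus Artin approximation fails even for one linear equation. The same example shows that an orbit of the output feedback Lie group need not be closed.

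The closest earlier result in control theory is that of Gray, Ebrahimi-Fard and Schmeding \cite{GES}, who used unique factorization of generating \emph{polynomials} to study the zeroing of outputs. For formal series, unique factorization follows from \cite{Rad79} and \cite{CE59}. Neither statement involves convergence. Ramis \cite{Ram70} proved the Weierstrass theorems, unique factorization and a Nullstellensatz for holomorphic germs on a Banach space. A locally convergent series does define such a germ on the space of inputs, but the quotients and factors supplied by that theory are general functionals and need not be Chen-Fliess series. The classical proofs of the Brian\c{c}on-Skoda theorem use $L^2$ theory on $\C^n$ \cite{BS74} or Noetherian rings \cite{LS81,LT81}, and neither is available here.

The device that takes the place of coordinates is to append a fixed input $w$, scaled by a complex parameter $s$, to a variable input $v$. By Chen's identity the resulting output is a power series in $s$ whose coefficients are again Chen-Fliess series in $v$. One can then divide with respect to $s$ and return to the original algebra by setting $s=0$. Section~\ref{sec:W} develops this idea and shows that $p$ parameters suffice for $p$ equations. The proof of the division theorem takes from \cite{LS81,LT81} the ideas of passing to the Rees algebra and of using traces and residues. It ends with an $L^2$ estimate in the finitely many auxiliary variables. The example with $p=3$ is an infinitely nested version of an ideal of McCullough \cite{McC11}; finitely nested versions appear in \cite{Bed11}. Failures of Artin approximation in a different setting, power series with coefficients in a Banach algebra, were found by Rond \cite{Ron}.

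\section{Preliminaries}

The field $\K$ is $\R$ or $\C$, and $X=\{x_0,x_1,\ldots,x_m\}$ is an alphabet with $m\geq 1$. For a vector $z$, the symbol $|z|$ denotes the maximum norm. For a multi-index $\alpha$ it denotes the sum of the entries. Classical facts from algebra and complex analysis are collected in Appendix~\ref{app}.

\subsection{Chen-Fliess series}

Let $X^\ast$ be the set of words over $X$, and let $\allseries$ be the space of formal series $c=\sum_{\eta\in X^\ast}(c,\eta)\eta$. The part of $c$ supported on words of length $n$ is its homogeneous component $c^{[n]}$. The \emph{order} of $c\neq0$ is the least $n$ with $c^{[n]}\neq0$, and $c$ is \emph{proper} if $(c,\emptyset)=0$. The shuffle product is the commutative, associative product with unit $\emptyset$ determined by
\[
(x_i\eta)\shuffle(x_j\xi)=x_i(\eta\shuffle (x_j\xi))+x_j((x_i\eta)\shuffle\xi).
\]
By Radford's theorem \cite{Rad79,Reu93}, the Lyndon words freely generate the shuffle algebra of polynomials. Hence $\allseries$ is the ring of all formal linear combinations of shuffle monomials in the Lyndon words. In particular it is a domain, and the order is additive. The only Lyndon words needed explicitly are $x_0^nx_1$, $n\geq0$.

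A series is \emph{locally convergent} if
\[
\|c\|_{\ell_{\infty,M}}:=\sup_{\eta\in X^\ast}\frac{|(c,\eta)|}{M^{|\eta|}\,|\eta|!}<\infty
\]
for some $M>0$. These series form a subalgebra $\allseriesLC$. Its \emph{Silva topology} is the locally convex inductive limit of the Banach spaces defined by the norms above. The coarser topology of coefficientwise convergence is the \emph{Fr\'echet topology}. In both algebras the units are the non proper series. The Chen-Fliess series generated by $c$ is
\[
F_c[u](t)=\sum_{\eta\in X^\ast}(c,\eta)E_\eta[u](t),\qquad
E_{x_i\eta}[u](t)=\int_0^tu_i(t')E_\eta[u](t')\,dt',
\]
where $E_\emptyset=1$, $u_0=1$, and $u_1,\ldots,u_m$ are integrable.

To shorten formulas, write
\[
R=\C_{LC}\langle\langle X\rangle\rangle,\qquad \hR=\C\langle\langle X\rangle\rangle .
\]
\emph{Except in Section~\ref{subsec:feedback}, products and powers of series are shuffle products and shuffle powers, and the symbol $\shuffle$ is omitted.} If the data in \eqref{eq:main} are real, then the real part of a solution is a solution. All solvability results below therefore hold over $\R$ as well.

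\subsection{Generating series as functions of complex inputs}

Let $\V=L_1([0,1],\C^{m+1})$ with norm $\|v\|=\sum_{i=0}^m\|v_i\|_1$. The component $v_0$ is no longer required to equal $1$. Define $E_\eta[v]$ by the recursion above, evaluated at $t=1$, and put
\[
c(v)=\sum_{n\geq0}c^{[n]}(v),\qquad c^{[n]}(v)=\sum_{|\eta|=n}(c,\eta)E_\eta[v].
\]
Each $c^{[n]}$ is a continuous homogeneous polynomial of degree $n$ on $\V$, and the shuffle product corresponds to the pointwise product \cite{Fli81,Reu93}. The \emph{concatenation} $v\ast w$ equals $2v(2t)$ for $t\leq1/2$ and $2w(2t-1)$ for $t>1/2$. It is linear in the pair $(v,w)$, it has norm $\|v\|+\|w\|$, and it satisfies Chen's identity
\begin{equation}\label{eq:Chen}
E_\eta[v\ast w]=\sum_{\eta=\xi\nu}E_\xi[w]\,E_\nu[v].
\end{equation}

Call $v\in\V$ \emph{physical} if it is real and $v_0$ is a positive step function, and denote the set of physical inputs by $\Ph$. Taking the primitive of $v_0$ as a new time variable turns $v\in\Ph$ into an ordinary real input $u$ on an interval $[0,t]$, with $c(v)=F_c[u](t)$ and $\|v\|=t+\sum_{i\geq1}\|u_i\|_1$. Every pair $(u,t)$ with $t>0$ arises in this way. The set $\Ph$ is closed under concatenation and under multiplication by positive numbers.

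The next lemma is a standard polarization estimate.

\begin{lemma}\label{le:norm}
Let $c$ be homogeneous of degree $n\geq1$, and put $\|c\|=\sup_{\|v\|\leq1}|c(v)|$. Then
\[
n^{-n}\max_\eta|(c,\eta)|\leq\|c\|\leq\frac1{n!}\max_\eta|(c,\eta)|.
\]
If $c\neq0$, then $c(w)\neq0$ for some $w\in\Ph$.
\end{lemma}

\begin{proof}
The upper bound follows from $\sum_{|\eta|=n}|E_\eta[v]|\leq\|v\|^n/n!$. Let $\eta=x_{i_n}\cdots x_{i_1}$, and divide $[0,1]$ into $n$ equal intervals. On the $j$-th interval let $v_{i_j}=nt_j$, and let the other components be zero. Then $\|v\|=\sum_j|t_j|$, and $c(v)$ is a polynomial in $t_1,\ldots,t_n$ in which $t_1\cdots t_n$ has coefficient $(c,\eta)$. Cauchy's estimate on the torus $|t_j|=1/n$ gives the lower bound. If $c\neq0$, it follows that $c$ is a nonzero polynomial on the finite-dimensional space of step functions for this partition. The physical inputs form a nonempty open subset of the real points of that space, which proves the last claim.
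\end{proof}

For $\rho>0$ put $|c|_\rho=\sum_n\|c^{[n]}\|\rho^n$. The series with $|c|_\rho<\infty$ form a Banach algebra $R_\rho$, and $c\mapsto c(v)$ is a character of $R_\rho$ whenever $\|v\|\leq\rho$. Since $n^n\leq3^nn!$, Lemma~\ref{le:norm} gives
\[
\|c\|_{\ell_{\infty,3/\rho}}\leq|c|_\rho\leq2\|c\|_{\ell_{\infty,1/(2\rho)}}.
\]
Thus $R$, with its Silva topology, is the inductive limit of the $R_\rho$ as $\rho\to0$. Observe also that $|c|_\rho\to0$ as $\rho\to0$ for every proper $c\in R$.

\begin{lemma}\label{le:algebraic}
If $e\in\hR$ is a root of a nonzero polynomial with coefficients in $R$, then $e\in R$. In particular, if $0\neq c\in R$ and $ce\in R$, then $e\in R$.
\end{lemma}

\begin{proof}
Choose a nonzero homogeneous component of the leading coefficient of the polynomial, and let $U\subset\V$ be the nonempty open set on which it does not vanish. For $v\in U$ the series $\sum_ne^{[n]}(v)t^n$ is algebraic over $\C\{t\}$, so it converges by (A1). Hence $U$ is covered by the closed sets
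\[
\{v:|e^{[n]}(v)|\leq M^{n+1}\text{ for all }n\},\qquad M\in\N .
\]
By Baire's theorem, one of them contains a closed ball with some center $v$ and radius $r>0$. If $\|w\|\leq r$, then $e^{[n]}(w)$ is the coefficient of $t^n$ in $e^{[n]}(v+tw)$, and so $|e^{[n]}(w)|\leq M^{n+1}$. Therefore $\|e^{[n]}\|\leq M^{n+1}r^{-n}$.
\end{proof}

\subsection{Ideals and their closures}

For an ideal $I=(c_1,\ldots,c_p)$ of $R$ define
\[
I^\ast=I\hR\cap R .
\]
Equation \eqref{eq:main} has a locally convergent solution exactly when $d\in I$, and a formal solution exactly when $d\in I^\ast$.

\begin{lemma}\label{le:closure}
If $d\in\hR\setminus I\hR$, then some finite linear combination $\ell$ of coefficient functionals satisfies $\ell(I\hR)=0$ and $\ell(d)=1$. Consequently, $I^\ast$ is the Fr\'echet closure of $I$ in $R$, and it contains the Silva closure.
\end{lemma}

\begin{proof}
Let $Y_n$ be the set of $p$-tuples of polynomials of degree at most $n$ that solve \eqref{eq:main} in all degrees up to $n$. If there is no functional $\ell$ as stated, then every $Y_n$ is a nonempty finite-dimensional affine space. The images of $Y_{n'}$ in $Y_n$ under truncation decrease with $n'$, so they stabilize, and the stable images map onto one another. A compatible sequence of elements is a formal solution, contrary to the assumption. Hence $I^\ast$ is Fr\'echet closed in $R$. Truncating a formal solution shows that $I$ is Fr\'echet dense in $I^\ast$.
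\end{proof}

\section{Weierstrass division by concatenation of inputs}\label{sec:W}

This section adjoins finitely many commuting variables to $R$ and shows how to eliminate them from a system of equations.

\subsection{Auxiliary variables}

For $z=(z_1,\ldots,z_n)$ with $n\geq0$, let $A=R\{z\}$ be the ring of series $f=\sum_\alpha f_\alpha z^\alpha$ such that
\[
|f|_\rho:=\sum_\alpha|f_\alpha|_\rho\,\rho^{|\alpha|}<\infty
\]
for some $\rho>0$. The ring $A\{s\}=R\{z,s\}$ is of the same kind. Points of $\V\times\C^n$ are written $b=(v,z)$, with $|b|=\max(\|v\|,|z|)$. If $|f|_\rho<\infty$, then $f$ defines a continuous function on the ball $|b|\leq\rho$, holomorphic on the finite-dimensional slices of its interior. By Lemma~\ref{le:norm} the germ of this function determines $f$, so $A$ is a domain. If $f(0)=0$, then $|f|_\rho\to0$ as $\rho\to0$. The geometric series now shows that $f$ is a unit exactly when $f(0)\neq0$.

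A subset of $A$ is called \emph{bounded} if it is bounded for one of the norms $|\cdot|_\rho$. A linear map is called bounded if it preserves bounded sets. A bounded linear map $R\to R$ sends each $R_\rho$ continuously into some $R_{\rho'}$, and hence is continuous in the Silva topology.

A \emph{direction} is a point $\omega=(w,\zeta)\in\V\times\C^n$. Put $b\ast\omega=(v\ast w,z+\zeta)$.

\begin{lemma}\label{le:tau}
For each direction $\omega$ there is a bounded algebra homomorphism $\tau_\omega\colon A\to A\{s\}$, with a single variable $s$, such that
\[
\tau_\omega f(b,s)=f(b\ast s\omega)
\]
near the origin. It satisfies $\tau_\omega f|_{s=0}=f$ and $\tau_\omega f(0,s)=f(s\omega)$. For $A=R$ it extends degreewise to a homomorphism $\hR\to\hR[[s]]$ with the same two properties.
\end{lemma}

\begin{proof}
Let $c\in R$ be homogeneous of degree $k$. By \eqref{eq:Chen}, $c(v\ast sw)=\sum_{j=0}^kc_j(v)s^j$, where $c_j$ is a homogeneous generating series of degree $k-j$, $c_0=c$ and $c_k=c(w)$. Cauchy's estimate on $|s|=1$ gives $\|c_j\|\leq(1+\|w\|)^k\|c\|$. Define $\tau_\omega(cz^\alpha)=(z+s\zeta)^\alpha\sum_jc_js^j$, and extend by summation. Since $k+1\leq2^k$,
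\[
|\tau_\omega f|_\rho\leq|f|_{2(1+|\omega|)\rho}.
\]
The map is multiplicative because it acts on functions by substitution.
\end{proof}

For a list $\omega=(\omega_1,\ldots,\omega_k)$ of directions and $s=(s_1,\ldots,s_k)$, repeated use of the lemma gives a bounded homomorphism $\tau_\omega\colon A\to A\{s\}$,
\begin{equation}\label{eq:taulist}
\tau_\omega f(b,s)=f(b\ast s_k\omega_k\ast\cdots\ast s_1\omega_1),
\end{equation}
where concatenations are carried out from left to right. The argument on the right is linear in $(b,s)$, and setting $s=0$ again recovers $f$.

A monic polynomial $P\in A[s_i]$ of degree $N$ is a \emph{Weierstrass polynomial} if $P(0,s_i)=s_i^N$. The next lemma is proved by the usual Banach algebra method.

\begin{lemma}\label{le:W}
Let $s=(s_1,\ldots,s_k)$.
\begin{enumerate}
\item Suppose that $g_1,\ldots,g_k\in A\{s\}$ satisfy $g_i(0,s)=s_i^{N_i}$. Then every $f\in A\{s\}$ can be written as $f=\sum_iq_ig_i+r$, where $q_i\in A\{s\}$, and $r\in A[s]$ has degree less than $N_i$ in $s_i$ for each $i$. The remainder $r$ can be chosen as a bounded linear function of $f$.
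\item Let $k=1$. Then the quotient and remainder are unique. Every $g$ with $g(0,s)\neq0$ in $\C\{s\}$ is uniquely the product of a unit and a Weierstrass polynomial. Division, its uniqueness and this factorization also hold in $\hR[[s]]$.
\item Let $P_i\in A[s_i]$ be Weierstrass polynomials of positive degrees $N_i$. Then $A\{s\}/(P_1,\ldots,P_k)$ is free over $A$, with the monomials $s^\alpha$, $\alpha_i<N_i$, as a basis. Each $P_{j+1}$ is a nonzerodivisor modulo $(P_1,\ldots,P_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Sort the monomials $s^\alpha$ by the first index $i$, if any, for which $\alpha_i\geq N_i$. This writes $f=\Pi_0f+\sum_is_i^{N_i}\Pi_if$, where $\Pi_0f$ has the form required of a remainder. Use the Banach algebra norm $|f|_{\rho,\sigma}=\sum_\alpha|f_\alpha|_\rho\sigma^{|\alpha|}$, where $f=\sum_\alpha f_\alpha s^\alpha$. The operator $\Pi_i$, $i\geq1$, has norm at most $\sigma^{-N_i}$. Fix any sufficiently small $\sigma$. All coefficients of $g_i-s_i^{N_i}$ vanish at $b=0$, so $|g_i-s_i^{N_i}|_{\rho,\sigma}\to0$ as $\rho\to0$ by dominated convergence. Thus
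\[
\Theta=\sum_i(g_i-s_i^{N_i})\Pi_i
\]
has norm at most $1/2$ for small $\rho$. With $f'=\sum_{j\geq0}(-\Theta)^jf$, one gets $f=(1+\Theta)f'=\Pi_0f'+\sum_ig_i\Pi_if'$. The operator $\Theta$ raises the order in $b$. Hence the series for $f'$ also converges formally, and its sum does not depend on $\rho$ and $\sigma$.

(2) The last observation gives division in $\hR[[s]]$. The remaining arguments apply in both rings. Suppose that $qg_1+r=0$ with $q\neq0$. The part of $qg_1$ of lowest degree in $b$ is a nonzero multiple of $s^{N_1}$, which contradicts the degree bound on $r$. This proves uniqueness. For the factorization, multiply $g$ by a unit depending only on $s$, so that $g(0,s)=s^N$, and write $s^N=qg+r$. Setting $b=0$ gives $q(0,s)=1$ and $r(0,s)=0$. Hence $g=q^{-1}(s^N-r)$. The factorization is unique because the remainder is.

(3) By (2) and induction on $j$, the ring $A\{s\}/(P_1,\ldots,P_j)$ is free over the domain $A\{s_{j+1},\ldots,s_k\}$, with basis $s_1^{\alpha_1}\cdots s_j^{\alpha_j}$, $\alpha_i<N_i$. Since $P_{j+1}$ is a nonzero element of this domain, both claims follow.
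\end{proof}

\subsection{Elimination}

Fix $f_1,\ldots,f_p,h\in A$, and assume that \emph{no power of $h$ belongs to $(f_1,\ldots,f_p)$}. For a list $\omega$ of $k$ directions, define an ideal of $A\{s\}$ by
\[
J_\omega=\{g:(\tau_\omega h)^Ng\in(\tau_\omega f_1,\ldots,\tau_\omega f_p)\text{ for some }N\geq0\}.
\]
Setting $s=0$ shows that $1\notin J_\omega$. Call $\omega$ \emph{admissible} if the ideal $\{g(0,s):g\in J_\omega\}$ of $\C\{s\}$ contains a power of each $s_i$. The empty list is admissible. An \emph{arc} is a holomorphic germ $\phi\colon(\C,0)\to(W,0)$, where $W$ is a finite-dimensional subspace of $\V\times\C^n$.

\begin{lemma}\label{le:elim}
Let $\omega$ be an admissible list of length $k$.
\begin{enumerate}
\item The ideal $J_\omega$ contains Weierstrass polynomials $P_i\in A[s_i]$ of positive degree for $i=1,\ldots,k$, and $k\leq p$.
\item Let $a\in J_\omega\cap A$, and let $\omega_{k+1}$ be a direction with $a(t\omega_{k+1})\neq0$ in $\C\{t\}$. Then $(\omega_1,\ldots,\omega_{k+1})$ is admissible.
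\item Suppose that $J_\omega\cap A=0$. Then there is an arc $\phi$ with $h\circ\phi\neq0$ and $f_j\circ\phi=0$ for all $j$. There is also a nonzero $\theta\in A$ such that, for every sufficiently small $b$ with $\theta(b)\neq0$, the equations $\tau_\omega f_j(b,s)=0$ have a common solution $s$. These solutions tend to $0$ with $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau=\tau_\omega$ and $J=J_\omega$. Choose $N\geq1$ and $g_i\in J$ with $g_i(0,s)=s_i^N$.

(1) Consider the monomials $s^\alpha$ with all $\alpha_j<N$. Division by $g_1,\ldots,g_k$ gives matrices $M_i$ over $A$ such that
\[
s_is^\alpha\equiv\sum_\beta(M_i)_{\alpha\beta}s^\beta\pmod J .
\]
At $b=0$, the matrix $M_i$ represents multiplication by $s_i$ on $\C\{s\}/(s_1^N,\ldots,s_k^N)$, so it is nilpotent. Thus $P_i=\det(s_i-M_i)$ is a Weierstrass polynomial. By Cramer's rule $P_is^\alpha\in J$ for all these $\alpha$, and in particular $P_i\in J$.

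In the ring $A\{s\}[1/\tau h]$, the $p$ elements $\tau f_j$ generate a proper ideal that contains $P_1,\ldots,P_k$. Localization preserves the nonzerodivisor property in Lemma~\ref{le:W}(3). Hence $k\leq p$ by (A4).

(2) Apply Lemma~\ref{le:tau} to the ring $A\{s\}$ and the direction $(\omega_{k+1},0)$. This gives a homomorphism $\tau'\colon A\{s\}\to A\{s,s_{k+1}\}$, and $\tau'\circ\tau$ is the map \eqref{eq:taulist} of the extended list $\omega'$. Therefore $\tau'(J)\subset J_{\omega'}$. At $b=0$, the element $\tau'a$ is a unit times a power of $s_{k+1}$, and $\tau'g_i$ is congruent to $s_i^N$ modulo $s_{k+1}$. So $\omega'$ is admissible.

(3) Let $\bar f_j,\bar h\in A[s]$ be the remainders of $\tau f_j,\tau h$ modulo $P_1,\ldots,P_k$. Let $\Lambda\subset A$ be the $\C$-algebra generated by the finitely many coefficients of $P_i,\bar f_j,\bar h$, and put
\[
Q=\big(\Lambda[s]/(P_1,\ldots,P_k,\bar f_1,\ldots,\bar f_p)\big)[1/\bar h].
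\]
If $a\in\Lambda$ maps to zero in $Q$, then $(\tau h)^{N'}a\in J$ for some $N'$. Thus $a\in J\cap A=0$. By (A3) there is a nonzero $\theta\in\Lambda$ such that every homomorphism from $\Lambda$ to an algebraically closed field that does not annihilate $\theta$ extends to $Q$.

Apply this first to evaluation at a small point $b$ with $\theta(b)\neq0$. It gives $s\in\C^k$ with $P_i(b,s_i)=0$ and $\bar f_j(b,s)=0$. The roots of a Weierstrass polynomial tend to $0$ with $b$. For small $b$ the division identities can therefore be evaluated at $(b,s)$, and $\tau f_j(b,s)=0$.

Next choose $b$ with $\theta(tb)\neq0$ in $\C\{t\}$, and map $\Lambda$ to the field of convergent Puiseux series by $a\mapsto a(tb)$. The extension to $Q$ gives Puiseux series $s_i(t)$ at which the $P_i$ and $\bar f_j$ vanish and $\bar h$ does not. They tend to $0$ with $t$, being roots of the $P_i$. Replace $t$ by a suitable power $t^\nu$ to make them holomorphic. Then
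\[
\phi(t)=(t^\nu b)\ast s_k(t^\nu)\omega_k\ast\cdots\ast s_1(t^\nu)\omega_1
\]
is the required arc.
\end{proof}

\section{The Nullstellensatz and the division theorem}

In this section $c_1,\ldots,c_p\in R$ are fixed, $p\geq1$, and $I=(c_1,\ldots,c_p)$. Write $c(v)=(c_1(v),\ldots,c_p(v))$ and $c^\alpha=c_1^{\alpha_1}\cdots c_p^{\alpha_p}$.

\subsection{The Nullstellensatz}

\begin{theorem}\label{th:NSS}
For $d\in R$ the following are equivalent.
\begin{enumerate}
\item $d^N\in I$ for some $N\geq1$.
\item $d^N\in I\hR$ for some $N\geq1$.
\item $d(v)=0$ for every sufficiently small $v\in\V$ with $c(v)=0$.
\item $d\circ\phi=0$ for every arc $\phi$ in $\V$ with $c\circ\phi=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2) and (3), and (3) implies (4). Substituting an arc is a homomorphism from $\hR$ to the domain $\C[[t]]$, so (2) also implies (4).

Suppose that (1) fails, and apply Lemma~\ref{le:elim} with $A=R$, $f_j=c_j$ and $h=d$. By part (1) of that lemma there is an admissible list $\omega$ of maximal length. A nonzero element of $R$ is nonzero along some direction, so part (2) gives $J_\omega\cap R=0$. Part (3) now provides an arc that violates (4).
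\end{proof}

\subsection{The division theorem}

The main result is stated for all powers of $I$. The case $q=1$ is the criterion for \eqref{eq:main} given in the introduction. The hypothesis is needed only on finite-dimensional families of inputs, with no uniformity in the family.

\begin{theorem}\label{th:BS}
Let $q\geq1$ be an integer. There are linear maps $T_\beta\colon R\to R$, indexed by the $\beta\in\N_0^p$ with $|\beta|=q$ and continuous in the Silva topology, with the following property. Let $d\in R$, and suppose that for every finite-dimensional complex subspace $W\subset\V$ there is a constant $C$ such that
\begin{equation}\label{eq:bound}
|d(v)|\leq C\,|c(v)|^{p+q-1}\quad\text{for all $v\in W$ near $0$.}
\end{equation}
Then
\[
d=\sum_{|\beta|=q}c^\beta\,T_\beta d .
\]
In particular, $d\in I^q$.
\end{theorem}

\begin{proof}
If some $c_i$ is a unit, then $d=c_i^q(c_i^{-q}d)$, and there is nothing more to prove. So assume that all $c_i$ are proper. The first three steps construct an expansion of an arbitrary $d\in R$ in powers of $c$. The fourth shows that \eqref{eq:bound} removes its terms of degree less than $q$.

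\medskip
\textbf{Step 1:} \emph{Choice of $p$ directions.}
Let $A=R\{\lambda,z_1,\ldots,z_p\}$, with points $b=(v,\lambda,z)$, and put
\[
f_i=\lambda z_i-c_i,\qquad h=\lambda .
\]
All $f_i$ vanish at the points $(0,\lambda,0)$. Hence no power of $\lambda$ lies in $(f_1,\ldots,f_p)$, and Lemma~\ref{le:elim} applies. Among the admissible lists whose directions have zero $\lambda$-component, choose a list $\omega$ of maximal length $k\leq p$. Denote $\tau_\omega$ by a tilde. Then $\tilde\lambda=\lambda$, and
\[
\tilde f(b,s)=\lambda(z+Ls)-\tilde c(v,s)
\]
for a linear map $L\colon\C^k\to\C^p$. When $\lambda\neq0$, this reads
\begin{equation}\label{eq:Phi}
\tilde f(b,s)=\lambda\big(z-\Phi(s)\big),\qquad\Phi(s)=\Phi_{v,\lambda}(s):=\tilde c(v,s)/\lambda-Ls .
\end{equation}

Suppose that $J_\omega\cap A$ contains an element $a\neq0$. By the definition of $J_\omega$, one may divide $a$ by a power of $\lambda$ and assume that $a|_{\lambda=0}\neq0$. Then $a$ is nonzero along a direction with zero $\lambda$-component, and Lemma~\ref{le:elim}(2) contradicts maximality. Thus $J_\omega\cap A=0$.

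Take $\theta$ from Lemma~\ref{le:elim}(3), and choose a small point $(v,\lambda,z)$ at which $\lambda\theta\neq0$. Keeping $v$ and $\lambda$ fixed and varying $z$ shows that the image of the holomorphic map $\Phi_{v,\lambda}$ contains an open subset of $\C^p$. Hence $k=p$. By Lemma~\ref{le:elim}(1), there are Weierstrass polynomials $P_i\in A[s_i]$ of degrees $N_i\geq1$, elements $a_{ij}\in A\{s\}$ and an integer $N\geq0$ such that
\begin{equation}\label{eq:Pa}
\lambda^NP_i=\sum_{j=1}^pa_{ij}\tilde f_j,\qquad i=1,\ldots,p .
\end{equation}
Put $n=Np$.

\medskip
\textbf{Step 2:} \emph{An interpolation formula.}
Let $s'$ be a second copy of $s$. Taking divided differences in one variable at a time gives $B_{ij}\in A\{s,s'\}$ with
\[
\tilde f_i(b,s)-\tilde f_i(b,s')=\sum_jB_{ij}(b,s,s')(s_j-s_j').
\]
The determinant $B=\det(B_{ij})$ satisfies
\begin{equation}\label{eq:Bezout}
\begin{aligned}
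B(b,s,s)&=\det\partial_s\tilde f(b,s),\\
B(b,s,s')&=0\quad\text{if $s\neq s'$ and $\tilde f(b,s)=\tilde f(b,s')$.}
\end{aligned}
\end{equation}
Nothing so far depends on $d$. Given any $d\in R$, divide
\[
H(b,s,s')=\tilde d(v,s')\,B(b,s,s')\det\big(a_{ij}(b,s')\big)
\]
by $P_1(b,s_1'),\ldots,P_p(b,s_p')$, using Lemma~\ref{le:W} over the ring $A\{s\}$. Let $G\in A\{s\}$ be the coefficient of $\prod_i(s_i')^{N_i-1}$ in the remainder. The map $d\mapsto G$ is linear and bounded.

Choose $\sigma\in(0,1)$ so that all these series converge, and all these identities hold, for $|b|,|s|,|s'|\leq2\sigma$. Choose $\epsilon\in(0,\sigma)$ so that the roots of each $P_i(b,\cdot)$ have modulus less than $\sigma$ when $|b|<\epsilon$. For $|b|<\epsilon$ and $|s|<\sigma$ one has
\begin{equation}\label{eq:torus}
G(b,s)=\frac1{(2\pi\mathrm i)^p}\int_{|s_1'|=\cdots=|s_p'|=\sigma}\frac{H(b,s,s')\,ds_1'\cdots ds_p'}{P_1(b,s_1')\cdots P_p(b,s_p')}.
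\end{equation}
Indeed, a multiple of $P_i$ in the numerator contributes nothing, by Cauchy's theorem in $s_i'$. Moreover, for $0\leq j<N_i$ the sum of the residues of $(s_i')^j/P_i$ is $1$ if $j=N_i-1$ and $0$ otherwise.

Now fix $v$ and $\lambda$ with $\|v\|<\epsilon$ and $0<|\lambda|<\epsilon$, and regard $\Phi$ as a map on the polydisc $|s|<\sigma$. By \eqref{eq:Phi} and \eqref{eq:Pa}, the fiber $\Phi^{-1}(z)$ over a point with $|z|<\epsilon$ consists of common zeros of the $P_i(b,\cdot)$. It therefore has at most $N_1\cdots N_p$ points. Shrinking the circles in \eqref{eq:torus} to small circles around the roots expresses $G(b,s)$ as a sum of local residues, one at each common zero of the $P_i$. At a common zero where some $\tilde f_j$ is nonzero, Cramer's rule puts $\det(a_{ij})$ in the local ideal of the $P_i$, so the residue vanishes. At the other common zeros the transformation law (A5) applies, with the matrix $\lambda^{-N}(a_{ij})$. If $z$ is a regular value of $\Phi$, the result is
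\begin{equation}\label{eq:trace}
G(b,s)=\lambda^n\sum_{s'\in\Phi^{-1}(z)}\frac{\tilde d(v,s')\,B(b,s,s')}{(-\lambda)^p\det\Phi'(s')} .
\end{equation}
The denominator is $\det\partial_s\tilde f(b,s')$. If $s$ itself lies in $\Phi^{-1}(z)$, then \eqref{eq:Bezout} reduces \eqref{eq:trace} to
\[
G(v,\lambda,\Phi(s),s)=\lambda^n\tilde d(v,s).
\]
On the open set $\{|\Phi|<\epsilon\}$ the map $\Phi$ has finite fibers, so it is an open map by (A5). By Sard's theorem, the points $s$ for which $\Phi(s)$ is a regular value are dense in this set. The last identity thus holds throughout the set by continuity. Taking $s=0$ gives
\begin{equation}\label{eq:interp}
G\big(v,\lambda,c(v)/\lambda,0\big)=\lambda^nd(v)
\end{equation}
whenever $\|v\|<\epsilon$, $0<|\lambda|<\epsilon$ and $|c(v)|<\epsilon|\lambda|$.

\medskip
\textbf{Step 3:} \emph{Expansion in powers of $c$.}
Write
\[
G|_{s=0}=\sum_{j,\alpha}G_{j\alpha}\lambda^jz^\alpha,\quad G_{j\alpha}\in R,\qquad S_\alpha d:=G_{n+|\alpha|,\alpha}.
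\]
Choose $r\in(0,\epsilon)$ with $|G|_r<\infty$, and then $\rho\in(0,r]$ with $|c_i|_\rho\leq r^2$ for all $i$. By the definition of the norm,
\begin{equation}\label{eq:Sbound}
\sum_\alpha|S_\alpha d|_\rho\,r^{2|\alpha|}\leq r^{-n}|G|_r .
\end{equation}
For $\|v\|\leq\rho$ and $|\lambda|=r$, formula \eqref{eq:interp} becomes the absolutely convergent series
\[
d(v)=\sum_{j,\alpha}G_{j\alpha}(v)\,c(v)^\alpha\lambda^{j-n-|\alpha|}.
\]
Averaging over the circle $|\lambda|=r$ yields
\begin{equation}\label{eq:expansion}
d=\sum_\alpha c^\alpha S_\alpha d ,
\end{equation}
where the sum converges in $R_\rho$ by \eqref{eq:Sbound}. For each $\alpha$ with $|\alpha|\geq q$ fix a multi-index $\beta(\alpha)\leq\alpha$ with $|\beta(\alpha)|=q$, and define
\[
T_\beta d=\sum_{\alpha:\,\beta(\alpha)=\beta}c^{\alpha-\beta}S_\alpha d .
\]
Then $|T_\beta d|_\rho\leq r^{-n-2q}|G|_r$. This estimate requires only that $|G|_r<\infty$, $\rho\leq r$ and $|c_i|_\rho\leq r^2$. Since $d\mapsto G$ is bounded, each $T_\beta$ is bounded and hence continuous. By \eqref{eq:expansion}, it remains to show that \eqref{eq:bound} forces $S_\alpha d=0$ for $|\alpha|<q$.

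\medskip
\textbf{Step 4:} \emph{If \eqref{eq:bound} holds, then $G_{j\alpha}=0$ for all $j<n+q$.}
Fix a complex line $\mathcal L\subset\V$ through the origin. As $(v,s)$ ranges over $\mathcal L\times\C^p$, the input in \eqref{eq:taulist} ranges over a finite-dimensional subspace of $\V$. So there is $\sigma'\in(0,\sigma]$ such that
\begin{equation}\label{eq:local}
|\tilde d(v,s)|\leq C|\tilde c(v,s)|^{p+q-1}\quad\text{for }v\in\mathcal L,\ \|v\|<\sigma',\ |s|<\sigma'.
\end{equation}
Choose a positive $\epsilon'\leq\min(r,\sigma')$ so that the roots of each $P_i(b,\cdot)$ have modulus less than $\sigma'$ when $|b|<\epsilon'$. Fix $v\in\mathcal L$ with $\|v\|<\epsilon'$, and consider
\[
\Gamma(\lambda,z)=\lambda^{-n-q}G(v,\lambda,z,0),\qquad 0<|\lambda|<\epsilon',\quad |z|<\epsilon'.
\]
Below, $dV$ is Lebesgue measure, and the constants $C_j>0$ do not depend on $\lambda$ or $z$. The function $B$ is bounded, and so is the number of terms in \eqref{eq:trace}. Hence, for each $\lambda$ and almost every $z$, the Cauchy-Schwarz inequality gives
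\[
|\Gamma(\lambda,z)|^2\leq C_1|\lambda|^{-2p-2q}\sum_{s\in\Phi^{-1}(z)}\frac{|\tilde d(v,s)|^2}{|\det\Phi'(s)|^2}.
\]
Every $s$ in this sum satisfies $|s|<\sigma'$ and, by \eqref{eq:Phi}, $|\tilde c(v,s)|\leq C_2|\lambda|$. The real Jacobian of $\Phi$ is $|\det\Phi'|^2$. The change of variables $z=\Phi(s)$ therefore gives
\[
\int_{|z|<\epsilon'}|\Gamma(\lambda,z)|^2\,dV(z)\leq C_1|\lambda|^{-2p-2q}\int_{\substack{|s|<\sigma'\\|\tilde c(v,s)|\leq C_2|\lambda|}}|\tilde d(v,s)|^2\,dV(s).
\]
Integrate with respect to $\lambda$ and exchange the order of integration. Points with $\tilde c(v,s)=0$ contribute nothing, by \eqref{eq:local}. Since $p+q\geq2$, the integral of $|\lambda|^{-2p-2q}$ over $|\lambda|\geq a>0$ is a constant times $a^{-2(p+q-1)}$. Thus
\[
\iint|\Gamma|^2\,dV(z)\,dV(\lambda)\leq C_3\int_{\substack{|s|<\sigma'\\\tilde c(v,s)\neq0}}\frac{|\tilde d(v,s)|^2}{|\tilde c(v,s)|^{2(p+q-1)}}\,dV(s),
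\]
which is finite by \eqref{eq:local}.

The monomials $\lambda^jz^\alpha$, $j\in\mathbb Z$, are orthogonal on every product of an annulus and a polydisc centered at the origin. Those with $j<0$ are not square integrable near $\lambda=0$. So the Laurent series of $\Gamma$ contains no negative power of $\lambda$, which means that $G_{j\alpha}(v)=0$ for $j<n+q$. This holds for all small $v$ on every line $\mathcal L$. By Lemma~\ref{le:norm}, these series $G_{j\alpha}$ are zero, and the proof is complete.
\end{proof}

For $p=q=1$ the theorem extends the quotient connection of \cite{GDT14} to proper divisors. A quotient of outputs $d(v)/c(v)$, with $c\neq0$, is generated by a locally convergent series if and only if $|d(v)|\leq C|c(v)|$ for all small $v\in\V$.

\begin{example}
Let $a_1,\ldots,a_p$ be distinct Lyndon words, and put $c_i=a_i^N$ and $d=(a_1\cdots a_p)^{N-1}$. Then $|d(v)|\leq|c(v)|^{p-p/N}$, but $d\notin I\hR$ by Radford's theorem. Since $N$ is arbitrary, the exponent $p$ in the case $q=1$ cannot be replaced by any smaller real number.

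Complex inputs are also necessary. Let $a_1=x_0$ and $a_2=x_1$, and put $c=a_1^2+a_2^2$ and $d=a_2^2$. Then $|d(v)|\leq|c(v)|$ for all real $v$, yet no power of $d$ is a multiple of $c$.
\end{example}

\begin{rem}
The proof of Theorem~\ref{th:BS} uses only the norms $|\cdot|_\rho$ and the lemmas of Section~\ref{sec:W}. With $v\ast w$ replaced by $v+w$, it also proves that \eqref{eq:bound} implies $d\in I^q$ in the ring of holomorphic germs at the origin of any complex Banach space.
\end{rem}

\section{Unique factorization}

In this section $R$ and $\hR$ stand for $\allseriesLC$ and $\allseries$ over either field. All directions are taken in $\Ph$, as Lemma~\ref{le:norm} permits, so the constructions of Lemmas~\ref{le:tau} and~\ref{le:W} preserve real coefficients. For $0\neq c\in R$ one can thus choose $w\in\Ph$ with $c(sw)\neq0$ in $\K\{s\}$ and write
\begin{equation}\label{eq:prep}
\tau c=UP,\qquad\tau=\tau_w,
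\end{equation}
where $U$ is a unit of $R\{s\}$ and $P\in R[s]$ is a Weierstrass polynomial. If $c$ is proper, then $P$ has positive degree. Any monic factor of $P$ in $R[s]$ is again a Weierstrass polynomial, as is seen by setting $v=0$.

\begin{theorem}\label{th:UFD}
The shuffle algebra $\allseriesLC$ is a unique factorization domain. If $0\neq c\in\allseriesLC$ and $c=fg$ with $f,g\in\allseries$, then there is a unit $h\in\allseries$ such that $h^{-1}f$ and $hg$ are locally convergent. In particular, an irreducible element of $\allseriesLC$ stays irreducible in $\allseries$.
\end{theorem}

\begin{proof}
First, $R$ is integrally closed in its fraction field $\mathcal K$. Indeed, an equation $d^N+a_1d^{N-1}c+\cdots+a_Nc^N=0$ in $R$ implies $|d(v)|\leq C|c(v)|$ near the origin, because the $a_j$ are bounded there. Theorem~\ref{th:BS} with $p=q=1$ then shows that $c$ divides $d$.

The order is additive, and it is positive on nonunits. So every nonzero nonunit is a product of irreducible elements, and it suffices to prove that an irreducible $c$ is prime. Write $\tau c=UP$ as in \eqref{eq:prep}. Suppose that $P=P'P''$ with monic factors of positive degree in $\mathcal K[s]$. Their coefficients are integral over $R$, so they lie in $R$, and $P',P''$ are Weierstrass polynomials. Setting $s=0$ writes $c$ as a unit times two proper series, which is impossible. Hence $P$ is irreducible over $\mathcal K$, and
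\[
R\{s\}/(\tau c)=R[s]/(P)\subset\mathcal K[s]/(P)
\]
is a domain. If $c$ divides $de$, then $\tau c$ divides $\tau d$ or $\tau e$. Setting $s=0$ shows that $c$ divides $d$ or $e$.

Now let $c=fg$ be a formal factorization of any nonzero $c\in R$, and use \eqref{eq:prep} again. Lemma~\ref{le:W}(2) gives $\tau f=U'P'$ and $\tau g=U''P''$ in $\hR[[s]]$, and $P=P'P''$ by uniqueness. The series $f_0=P'|_{s=0}\in\hR$ is, up to sign, a product of roots of $P$. It is therefore integral over $R$, and $f_0\in R$ by Lemma~\ref{le:algebraic}. With $h=U'|_{s=0}$ one has $h^{-1}f=f_0$ and $c=f_0(hg)$. The same lemma gives $hg\in R$.
\end{proof}

The following lemma is used both here and in the next section.

\begin{lemma}\label{le:resultant}
Let $c,d\in R$ be coprime, with $c$ nonzero and proper, and write $\tau c=UP$ as in \eqref{eq:prep}. Let $\Delta\in R$ be the determinant of multiplication by $\tau d$ on the free $R$-module $R\{s\}/(P)$. Then $\Delta\neq0$ and $\Delta\in(\tau c,\tau d)$.
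\end{lemma}

\begin{proof}
The inclusion follows from Cramer's rule. Let $r\in R[s]$ be the remainder of $\tau d$ modulo $P$. If $\Delta=0$, then $r$ is a zerodivisor in $R[s]/(P)$. Since $R[s]$ is factorial, some monic factor $P'$ of $P$ of positive degree divides $r$. Then $P'$ divides both $\tau c$ and $\tau d$. So the proper series $P'|_{s=0}$ divides $c$ and $d$, a contradiction.
\end{proof}

The next result involves only ordinary real inputs and forward time. A real series $c\in R$ \emph{changes sign} if $F_c[u](t)$ takes both positive and negative values on pairs $(u,t)$ with $t+\sum_{i\geq1}\|u_i\|_1$ arbitrarily small.

\begin{theorem}\label{th:crossing}
Let $\K=\R$, and let $c\in\allseriesLC$ be irreducible and change sign. Suppose that $d\in\allseriesLC$ satisfies
\[
F_c[u](t)=0\quad\Longrightarrow\quad F_d[u](t)=0
\]
for all real $u$ and $t>0$ with $t+\sum_{i\geq1}\|u_i\|_1$ sufficiently small. Then $c$ divides $d$ in $\allseriesLC$. If $d$ is also irreducible, then $c$ and $d$ differ by a non proper factor.
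\end{theorem}

\begin{proof}
Suppose that $c$ does not divide $d$. Then the two are coprime. Take $w\in\Ph$, $P$ and $\Delta$ from Lemma~\ref{le:resultant}, and choose $w'\in\Ph$ with $\Delta(sw')\neq0$ in $\R\{s\}$. Put $\tilde c(v,s_1,s_2)=c(v\ast s_2w'\ast s_1w)$, and define $\tilde d$ in the same way. Near the origin, a common zero of $\tilde c$ and $\tilde d$ satisfies
\[
\Delta(v\ast s_2w')=0,\qquad P(v\ast s_2w',s_1)=0 .
\]
By Lemma~\ref{le:W}(2), the first equation is equivalent near the origin to a monic polynomial equation in $s_2$. The second is monic in $s_1$. Hence there is a small $\sigma>0$ such that, for each $\|v\|<\sigma$, the functions $\tilde c(v,\cdot)$ and $\tilde d(v,\cdot)$ have only finitely many common zeros in the square $Q=(0,\sigma)^2$.

If $v\in\Ph$ and $s\in Q$, then the input $v\ast s_2w'\ast s_1w$ is physical and small. By hypothesis, every zero of $\tilde c(v,\cdot)$ in $Q$ is then a common zero. The complement of a finite set in $Q$ is connected, so $\tilde c(v,\cdot)$ cannot take both signs on $Q$.

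The analytic function $\tilde c(0,\cdot)$ is not identically zero. Fix $s^0\in Q$ where it is nonzero, say positive. For all sufficiently small $v\in\Ph$ one has $\tilde c(v,s^0)>0$, and so $\tilde c(v,\cdot)\geq0$ on $Q$. Letting $s\to0$ gives $c(v)\geq0$. Thus $c$ does not change sign, a contradiction.
\end{proof}

\section{Closed ideals and orbits of the output feedback group}

This section compares formal and convergent solvability of \eqref{eq:main}. The coefficient field is again $\C$ unless stated otherwise. Recall from Lemma~\ref{le:closure} that $I^\ast$ contains every Fr\'echet or Silva limit in $R$ of elements of $I$.

\subsection{Formal and convergent solvability}

\begin{theorem}\label{th:closed}
Let $I=(c_1,\ldots,c_p)\subset R$. Then $(I^\ast)^{p+q-1}\subset I^q$ for all $q\geq1$, and in particular $(I^\ast)^p\subset I$. If $p\leq2$, then $I^\ast=I$, so $I$ is closed in $R$ for both topologies.
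\end{theorem}

\begin{proof}
Let $d\in I^\ast$, and let $W\subset\V$ be finite-dimensional. The germ $d|_W$ is a combination of the germs $c_i|_W$ with formal coefficients, and hence with convergent ones by (A2). Thus $|d(v)|\leq C|c(v)|$ near $0$ in $W$. A product of $p+q-1$ elements of $I^\ast$ therefore satisfies \eqref{eq:bound}. This proves the first claim, and also the second for $p=1$.

Let $p=2$ and $d=c_1e_1+c_2e_2\in R$ with $e_i\in\hR$. One may assume that $c_1,c_2\neq0$. By Lemma~\ref{le:algebraic}, their greatest common divisor divides $d$ in $R$. After dividing by it, $c_1$ and $c_2$ are coprime. If $c_1$ is a unit there is nothing to prove, so apply Lemma~\ref{le:resultant} to the pair $c_1,c_2$.

The modules $R\{s\}/(P)$ and $\hR[[s]]/(P)$ are free over $R$ and $\hR$ respectively, with the same monomial basis. Let $M$ be the matrix of multiplication by $\tau c_2$, and let $\mathbf d$ and $\mathbf e$ be the coordinate vectors of $\tau d$ and $\tau e_2$. Then $M\mathbf e=\mathbf d$, and the entries of $M$ and $\mathbf d$ lie in $R$. Hence so do those of $\Delta\mathbf e=\operatorname{adj}(M)\mathbf d$. Since $\Delta\neq0$, Lemma~\ref{le:algebraic} shows that $\mathbf e$ has entries in $R$. Therefore $\tau d\in(\tau c_1,\tau c_2)R\{s\}$, and setting $s=0$ gives $d\in I$.
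\end{proof}

The equality $I^\ast=I$ does not extend to three generators. For the construction, let $a_n$ and $b_n$ denote the Lyndon words $x_0^{2n-2}x_1$ and $x_0^{2n-1}x_1$, $n\geq1$. They are independent variables in $\hR$ by Radford's theorem. Given a real sequence $(\kappa_n)$, define
\begin{gather*}
h_{k,n}=b_k^2\cdots b_{n-1}^2\big(a_n^2a_{n+1}^3+a_nb_nb_{n+1}^3\big)\quad(k\leq n),\\
f_k=\sum_{n\geq k}\kappa_nh_{k,n},\qquad \mu_n=a_{n+1}^3\prod_{k=1}^na_k^2b_k^2 .
\end{gather*}
The orders of $h_{k,n}$ and $\mu_n$ tend to infinity with $n$, and
\begin{equation}\label{eq:nested}
f_k=\kappa_ka_{k+1}^3\,a_k^2+\kappa_kb_{k+1}^3\,a_kb_k+f_{k+1}\,b_k^2 .
\end{equation}
Thus $(a_k^3,b_k^3,f_k)$ has the shape of the ideal in \cite[Example~4.1]{McC11}, with the generators of the next ideal as the three coefficients.

\begin{lemma}\label{le:nested}
If $\kappa_1\cdots\kappa_n\neq0$, then $\mu_n$ is a combination of $a_1^3,b_1^3,f_1$ whose multipliers are real polynomials in the $a_k,b_k,f_k$. If $\kappa_j=0$ for all $j\geq n$, then $\mu_n\notin(a_1^3,b_1^3,f_1)\hR$.
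\end{lemma}

\begin{proof}
Modulo $(a_k^3,b_k^3)$, equation \eqref{eq:nested} gives
\[
b_k^2f_k\equiv\kappa_ka_k^2b_k^2a_{k+1}^3,\qquad
a_kb_kf_k\equiv\kappa_ka_k^2b_k^2b_{k+1}^3,\qquad
a_k^2f_k\equiv a_k^2b_k^2f_{k+1}.
\]
If $\kappa_k\neq0$, multiplication by $a_k^2b_k^2$ therefore maps $(a_{k+1}^3,b_{k+1}^3,f_{k+1})$ into $(a_k^3,b_k^3,f_k)$. Applying this for $k=n,\ldots,1$ proves the first claim.

Conversely, suppose that $g$ does not involve $a_k,b_k$ and that $a_k^2b_k^2g\in(a_k^3,b_k^3,f_k)\hR$. The series $f_{k+1}$ does not involve $a_k,b_k$ either. Comparing coefficients of $a_k^2b_k^2$ by means of \eqref{eq:nested} gives $g\in(a_{k+1}^3,b_{k+1}^3,f_{k+1})\hR$. So $\mu_n\in(a_1^3,b_1^3,f_1)\hR$ implies, after $n-1$ steps, that $a_n^2b_n^2a_{n+1}^3\in(a_n^3,b_n^3,f_n)\hR$. This is false when $f_n=0$.
\end{proof}

\begin{theorem}\label{th:example}
Let $(\gamma_k)_{k\geq0}$ be any sequence of positive numbers. There are real series $c_1,c_2,c_3,d$ with bounded coefficients, involving only the letters $x_0$ and $x_1$, with the following properties.
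\begin{enumerate}
\item The series $d$ is the Silva limit of a sequence of real polynomials in $x_0,x_1$ that belong to $I=(c_1,c_2,c_3)$. In particular, $c_1e_1+c_2e_2+c_3e_3=d$ has a formal solution.
\item Every solution in $\hR$ satisfies $\sup_{\eta}|(e_3,\eta)|/\gamma_{|\eta|}=\infty$.
\end{enumerate}
For $\gamma_k=2^{k^2}$ no solution is locally convergent, so $I$ is not closed in the Silva topology.
\end{theorem}

\begin{proof}
Numbers $t_n>0$ are chosen recursively, and $\kappa_n=t_n^2$. Put $t_0=1$, suppose that $t_1,\ldots,t_{n-1}$ have been chosen, and let
\[
J_n=\Big(a_1^3,\,b_1^3,\,\sum_{1\leq j<n}t_j^2h_{1,j}\Big)\hR .
\]
By Lemma~\ref{le:nested}, the ideal $J_n$ contains $\mu_1,\ldots,\mu_{n-1}$ but not $\mu_n$. Lemma~\ref{le:closure} gives a finite combination $\ell_n$ of coefficient functionals with $\ell_n(J_n)=0$ and $\ell_n(\mu_n)=1$. The number
\[
C_n=\sup\big\{|\ell_n(h_{1,j}\,e)|:j\geq1,\ |(e,\eta)|\leq\gamma_{|\eta|}\text{ for all }\eta\big\}
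\]
is finite, because only finitely many $j$ and finitely many coefficients of $e$ contribute. Choose $t_n>0$ so small that
\[
t_n\leq t_{n-1}/2,\qquad C_nt_n\leq1/n,\qquad t_n|\ell_j(\mu_n)|\leq4^{j-n}t_j\quad(1\leq j<n),
\]
and so that the coefficient of every word in the polynomials $t_n\mu_n$ and $t_n^2h_{k,n}$, $k\leq n$, has modulus at most $2^{-n}$.

Set $c_1=a_1^3$, $c_2=b_1^3$, $c_3=f_1$ and $d=\sum_{n\geq1}t_n\mu_n$. The coefficients of $d$ and of every $f_k$ are bounded by $1$. By Lemma~\ref{le:nested}, each $\mu_n$ lies in $I$. The partial sums of $d$ converge to $d$ in the norm $\|\cdot\|_{\ell_{\infty,1}}$. Together with Lemma~\ref{le:closure}, this proves (1).

Suppose that a solution satisfies $|(e_3,\eta)|\leq K\gamma_{|\eta|}$ for all $\eta$. Since $\ell_n$ annihilates $J_n$,
\[
|\ell_n(d)|=\Big|\sum_{j\geq n}t_j^2\,\ell_n(h_{1,j}\,e_3)\Big|\leq\frac43KC_nt_n^2\leq\frac{4Kt_n}{3n}.
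\]
On the other hand,
\[
|\ell_n(d)|=\Big|t_n+\sum_{j>n}t_j\ell_n(\mu_j)\Big|\geq t_n\Big(1-\sum_{j>n}4^{n-j}\Big)=\frac23t_n .
\]
Hence $K\geq n/2$ for every $n$, which is absurd. This proves (2).
\end{proof}

\subsection{Model matching by feedback}\label{subsec:feedback}

From here on juxtaposition denotes concatenation, and the shuffle product is written out. The output feedback group consists of the symbols $e_\delta=\delta+e$, where $e=(e[1],\ldots,e[m])$ is a vector of series, and $e_\delta$ represents the map $u\mapsto u+F_e[u]$ \cite{GDE14}. Its locally convergent elements form the Lie group of \cite{GPS}. The group acts on generating series by the mixed composition product. This product is linear in its left argument and is defined on words by $\emptyset\modcomp e_\delta=\emptyset$ and
\[
(x_i\eta)\modcomp e_\delta=x_i(\eta\modcomp e_\delta)+x_0\big(e[i]\shuffle(\eta\modcomp e_\delta)\big),\qquad e[0]:=0 .
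\]

Let $m=p+1$, and let $c_1,\ldots,c_p,d\in\allseriesLC$ involve only $x_0$ and $x_1$. Consider the plant
\[
\dot y_1=u_1,\qquad\dot y_2=F_d[u_1]+\sum_{i=1}^pF_{c_i}[u_1]\,u_{i+1},\qquad y(0)=0 .
\]
Its generating series is $\pi_d=\big(x_1,\;x_0d+\sum_ix_{i+1}c_i\big)$. The model matching problem is to transform $\pi_0$ into $\pi_d$.

\begin{corollary}
Let $\mathcal O$ be the orbit of $\pi_0$ under the locally convergent output feedback group.
\begin{enumerate}
\item If $d$ satisfies \eqref{eq:bound} with $q=1$, then $\pi_d\in\mathcal O$. On the set of such $d$, the feedback can be chosen continuously in the Silva topology.
\item If $p\leq2$ and $\pi_d$ is obtained from $\pi_0$ by a formal feedback, then $\pi_d\in\mathcal O$.
\item For $p=3$ there are $c_1,c_2,c_3,d$ with bounded coefficients such that $\pi_d$ lies in the Silva closure of $\mathcal O$ and is obtained from $\pi_0$ by a formal feedback, but no such feedback satisfies a bound $|(e,\eta)|\leq KM^{|\eta|}(|\eta|!)^\nu$, whatever $K,M,\nu$. In particular, $\mathcal O$ is not closed.
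\end{enumerate}
\end{corollary}

\begin{proof}
Since $x_1\modcomp e_\delta=x_1+x_0e[1]$, the equation $\pi_0\modcomp e_\delta=\pi_d$ forces $e[1]=0$. In that case $c_i\modcomp e_\delta=c_i$, and the second component of the equation reduces to
\[
\sum_{i=1}^pc_i\shuffle e[i+1]=d .
\]
This is \eqref{eq:main}. Claims (1) and (2) follow from Theorems~\ref{th:BS} and~\ref{th:closed}. Claim (3) follows from Theorem~\ref{th:example} with $\gamma_k=2^{k^2}$, because $d\mapsto\pi_d$ is continuous.
\end{proof}

Let $k(p)$ be the least integer such that $(I^\ast)^{k(p)}\subset I$ for every ideal $I\subset R$ with $p$ generators. The results above give $k(1)=k(2)=1$ and $2\leq k(p)\leq p$ for $p\geq3$.

\smallskip
\textbf{Open problem}: Determine $k(p)$ for $p\geq3$.

\appendix
\section{Facts from algebra and complex analysis}\label{app}

The following classical statements are used in the text. For (A1) and (A2), see for instance \cite{dJP00}.

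\smallskip
\noindent\textbf{(A1)} The field of convergent Puiseux series over $\C$ is algebraically closed. In particular, an element of $\C[[t]]$ that is algebraic over $\C\{t\}$ converges.

\smallskip
\noindent\textbf{(A2)} If $z$ is a finite set of variables and $\mathfrak a$ is an ideal of $\C\{z\}$, then $\mathfrak a\,\C[[z]]\cap\C\{z\}=\mathfrak a$.

\smallskip
\noindent\textbf{(A3)} Let $\Lambda$ be a domain, and let $Q$ be a finitely generated $\Lambda$-algebra such that $\Lambda\to Q$ is injective. Then there is a nonzero $\theta\in\Lambda$ such that every homomorphism from $\Lambda$ to an algebraically closed field that does not annihilate $\theta$ extends to $Q$. When $Q$ is a domain, this is \cite[Proposition~5.23]{AM69}. In general, first divide $Q$ by a prime ideal disjoint from $\Lambda\setminus\{0\}$.

\smallskip
\noindent\textbf{(A4)} Let $(f_1,\ldots,f_p)$ be a proper ideal of a commutative ring $S$, not necessarily Noetherian. Suppose that it contains $P_1,\ldots,P_k$, and that each $P_{j+1}$ is a nonzerodivisor on $S_j=S/(P_1,\ldots,P_j)$. Then $k\leq p$. Indeed, $P_{j+1}$ annihilates the Koszul homology of $f$. The long exact sequence of $0\to S_j\to S_j\to S_{j+1}\to0$ therefore gives a surjection $H_{j+1}(f;S_{j+1})\to H_j(f;S_j)$. Since $H_0(f;S)\neq0$, it follows that $H_k(f;S_k)\neq0$, and the Koszul complex has length $p$.

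\smallskip
\noindent\textbf{(A5)} A holomorphic map with finite fibers between open subsets of $\C^p$ is open. Let $f=(f_1,\ldots,f_p)$ have an isolated zero at $s\in\C^p$, and let $\operatorname{Res}_s[H/f]$ denote the local residue of $H\,ds_1\cdots ds_p/(f_1\cdots f_p)$. This residue vanishes if $H\in(f_1,\ldots,f_p)$, and it equals $H(s)/\det f'(s)$ if $\det f'(s)\neq0$. If $g=Mf$ for a holomorphic matrix $M$, and $g$ also has an isolated zero at $s$, then the \emph{transformation law} states that
\[
\operatorname{Res}_s[H/f]=\operatorname{Res}_s[H\det M/g].
\]
See \cite[Chapter~5]{GH78}.

\end{document}
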